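# Revisiting Pauli Basis Measurements: One Short List of Settings for All Low-Rank States

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomography of $n$ qubits is usually performed by measuring each qubit in the $X$, $Y$ or $Z$ basis, and a general state requires all $3^n$ such settings. Compressed sensing gives one list of $r2^n\mathrm{poly}(n)$ settings that determines every state of rank at most $r$, but it keeps a single expectation value per setting and discards the rest of the histogram. In this work, we ask how short such a list can be when the whole histogram is used. By analogy with the Random Binning features analyzed by Wu, Yen, Chen and Yan, we treat a setting as a grid of bins. We show that the shortest list determining every pure state has between $2(3/2)^n$ and $8(3/2)^n$ settings. For rank $r\ge2$, we construct one list of $(3/2)^n n^{O(\log r)}$ settings that determines all states of rank at most $r$, and we prove that $\Omega\big(r(n-\log_2 r)(3/2)^n\big)$ settings are necessary. The optimal length is therefore $(3/2)^{n+o(n)}$ exactly when $r=2^{o(n)}$. The lists are deterministic, and each state is unique among states of every rank.

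## 1. Introduction

A state of $n$ qubits is a positive semidefinite $d\times d$ matrix of trace one, where $d=2^n$. The standard way to learn it is to choose one Pauli basis for each qubit and record a histogram of the $d$ outcomes. Such a choice is called a *setting*. Changing the setting can cost much more than repeating it, so experiments on nearly pure states use only part of the $3^n$ settings [10, 11]. Since the state is unknown, one would like a list of settings that works for every state of low rank.

One line of work measures Pauli *expectation values*. Gross et al. [3] showed that $O(rd\log^2d)$ random ones determine a fixed state of rank $r$. Liu [4] showed that one set of $O(rd\log^6d)$ serves all such states, and uniqueness then holds among states of every rank [5]. Ma et al. [6] found the smallest sets for all pure states of two and three qubits, and left general $n$ open. Structural criteria for such sets appear in [7]. Each expectation value can be read from one setting, so these results also bound the number of settings. However, a pure state has $2d-2$ parameters, and this route cannot go below order $d$.

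A second line uses whole histograms. Four bases suffice to distinguish all pure states if entangled bases are allowed, but four product bases do not suffice even for two qubits [8]. For Pauli settings, Acharya, Kypraios and Guţă [9] proved that the Fisher information at a fixed state concentrates with $O(r^2d\log^2d)$ settings, and asked whether far fewer are enough. Recursive methods reconstruct pure states from $O(n)$ product bases but fail on exceptional states [13], or use $\tilde O(d)$ random settings for a state fixed in advance [12]. To our knowledge, no list of $d^{1-\Omega(1)}$ Pauli settings was known to determine even all pure states.

How long, then, is the shortest list of settings that determines *all* states of rank at most $r$? A guarantee for a fixed state does not answer this question. A random setting may separate two states with probability only $(2/3)^n$, while a net of states has $e^{\Omega(d)}$ points, so the direct union bound gives nothing below $3^n$.

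Our question is suggested by an analogy with kernel approximation. An expectation value is one Fourier coefficient of the histogram, so the two kinds of data resemble the Random Fourier and Random Binning (RB) features of [2]. Wu et al. [1] explained the advantage of RB by viewing a grid as a *block* of coordinates in a larger space, with the progress of each block governed by a collision probability. Our covering argument for pure states can also be read in these terms (Section 3.2). We obtain four results.

First, we show that the collision probability of two states under a Pauli setting equals the mass of a nonnegative vector on a block of coordinates. The blocks do not depend on the states, so a list whose blocks cover all coordinates works for all states at once. This gives $8(3/2)^n$ settings for all pure states.

Second, we show that each failure of such a list on a group of qubits lets us halve the rank of the undetected matrix. This gives $(3/2)^nn^{O(\log r)}$ settings for all states of rank at most $r$. For fixed $r$ the length is $O(d^{0.585})$.

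Third, we prove a uniform stability bound, with a constant that is polynomial in $d$ for each fixed rank.

Finally, we prove lower bounds. They match within a factor of four for pure states, and within a polynomial in $n$ for every fixed rank.

## 2. Pauli Settings as Binning Features

### 2.1 Complete and Detecting Lists

A setting on $m$ qubits is a string $s\in\{X,Y,Z\}^m$. Its *grid* $B_s$ is the orthonormal product eigenbasis of the chosen Pauli matrices, and we call the vectors $b\in B_s$ *bins*. A state $\rho$ gives bin $b$ the probability $b^*\rho b$. For a list $S$ of settings, write $B_S=\bigcup_{s\in S}B_s$. When $m=0$ there is one setting, with the single bin $b=1$.

**Definition 1.** A list $S$ is *$r$-complete* if no state of rank at most $r$ has the same probabilities on $B_S$ as another state of any rank. Let $R_r(n)$ be the least length of an $r$-complete list on $n$ qubits. A list $S$ is *$r$-detecting* if every nonzero complex matrix $\Delta$ of rank at most $r$ has $b^*\Delta b\neq0$ for some $b\in B_S$.

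The first notion is the strict completeness of [5]. The second says that the projectors $bb^*$ span an $r$-transitive space of operators [19].

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_j$ for the $j$-th largest singular value, taken to be zero beyond the size of the matrix. If $b,w$ are unit vectors on a group of qubits, put
$$
P_b=(b^*\otimes \mathbf 1)P,\qquad \Delta_{b,w}=(b^*\otimes \mathbf 1)\,\Delta\,(w\otimes \mathbf 1),
$$
where $\mathbf 1$ acts on the other qubits. We call $\Delta_{b,w}$ a *slice*. Slicing increases neither rank nor norm, slices on disjoint groups commute, and $(PQ^*)_{b,w}=P_bQ_w^*$.

### 2.2 From Detection to Reconstruction

Detecting lists can be turned into a complete list by reconstructing the state one qubit at a time. For pure states, this recursion over prefixes is used in [12, 13].

> **Algorithm 1: Complete list from detecting lists**
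>
> Given an $r$-detecting list $D_m$ on $m$ qubits for each $m=0,\dots,n-1$.
>
> 1. Output $Z^n$.
> 2. For each $m$ and each $s\in D_m$, output $Z^{n-m-1}Xs$ and $Z^{n-m-1}Ys$.

**Lemma 1.** The output of Algorithm 1 is $r$-complete and has length $1+2\sum_{m<n}|D_m|$. A state of rank at most $r$ can be computed from its exact probabilities in $d^{O(1)}$ arithmetic operations.

*Proof.* Let $\rho$ have rank at most $r$, and let $\tau$ be any state with the same probabilities. For $x\in\{0,1\}^k$, write $\rho^x$ for the slice of $\rho$ at $b=w=|x\rangle$ on the first $k$ qubits. We prove $\rho^x=\tau^x$ by downward induction on $k$. The setting $Z^n$ gives the case $k=n$.

For $k=n-m-1$, the induction hypothesis gives
$$
\rho^x=\begin{pmatrix}\rho^{x0}&G\\ G^*&\rho^{x1}\end{pmatrix},\qquad
\tau^x=\begin{pmatrix}\rho^{x0}&G'\\ G'^*&\rho^{x1}\end{pmatrix}.
$$
Both matrices are positive semidefinite, so the columns of $G$ and $G'$ lie in the range of $\rho^{x0}$. Hence $G-G'$ has rank at most $r$.

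For $b\in B_{D_m}$ and $\zeta\in\{1,\mathrm i\}$, the vector $|x\rangle\otimes\frac{|0\rangle+\zeta|1\rangle}{\sqrt2}\otimes b$ is a bin of the list. Equality of its two probabilities says that $\mathrm{Re}\big(\zeta\, b^*(G-G')b\big)=0$. Thus $b^*(G-G')b=0$ on $B_{D_m}$, and $G=G'$.

The same argument shows that $G$ is the only matrix with columns in the range of $\rho^{x0}$ and with the observed values $b^*Gb$. So $\rho$ is found by solving fewer than $d$ linear systems of size $d^{O(1)}$. ∎

## 3. Short Lists for All Pure States

In this section, we first express the collision probability of a grid in coordinates that do not depend on the states. We then read a list of settings as a run of block coordinate descent, and determine when the run ends.

### 3.1 Collision Probability of a Setting

**Definition 2.** The *collision probability* of two $m$-qubit states under the setting $s$ is
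$$
K_s(\rho,\tau)=\sum_{b\in B_s}(b^*\rho b)(b^*\tau b).
$$
The *block* of $s$ is $N(s)=\{z\in\{X,Y,Z\}^m: z_i\neq s_i\text{ for all }i\}$.

The symmetric subspace of $\mathbb C^2\otimes\mathbb C^2$ has the orthonormal basis
$$
\phi_X=\frac{|00\rangle-|11\rangle}{\sqrt2},\qquad
\phi_Y=\frac{|00\rangle+|11\rangle}{\sqrt2},\qquad
\phi_Z=\frac{|01\rangle+|10\rangle}{\sqrt2}.
$$
Let $\phi_z=\bigotimes_i\phi_{z_i}$, where the $i$-th factor pairs qubit $i$ of $\rho$ with qubit $i$ of $\tau$. Put $q_z=\phi_z^*(\rho\otimes\tau)\phi_z\ge0$. The next lemma is a two-copy calculation of the kind behind Rains' shadow enumerators [16].

**Lemma 2.** For all $m$-qubit states $\rho,\tau$ and all settings $s$,
$$
K_s(\rho,\tau)=\sum_{z\in N(s)}q_z,\qquad\qquad \sum_z q_z\ge2^{-m}. \tag{1}
$$

*Proof.* Let $e,f$ be the eigenvectors of the Pauli matrix $a$. The vectors $e\otimes e$ and $f\otimes f$ are orthonormal and symmetric. A direct check for $a=X,Y,Z$ shows that both are orthogonal to $\phi_a$. Therefore
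$$
ee^*\otimes ee^*+ff^*\otimes ff^*=\sum_{c\ne a}\phi_c\phi_c^* .
$$
Taking the tensor product over the qubits gives $\sum_{b\in B_s}bb^*\otimes bb^*=\sum_{z\in N(s)}\phi_z\phi_z^*$. The trace against $\rho\otimes\tau$ is the first claim.

Let $W_i$ swap the two copies of qubit $i$. Then $\sum_z\phi_z\phi_z^*=\prod_i(\mathbf 1+W_i)/2$, and expanding the product gives
$$
\sum_zq_z=2^{-m}\sum_{T\subseteq[m]}\mathrm{tr}(\rho_T\tau_T),
$$
where $\rho_T,\tau_T$ are the reduced states on $T$. Every term is nonnegative, and the term $T=\emptyset$ equals one. ∎

### 3.2 Pauli Settings as Block Coordinate Descent

Consider the objective $F(w)=\sum_zq_z(1-w_z)^2$. The fully corrective block descent of [1] starts from an empty active set and repeats three steps:

1. Draw a setting $s$ uniformly at random.
2. Add the block $N(s)$ to the active set.
3. Minimize $F$ over vectors $w$ supported on the active set.

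The minimum is the mass of $q$ outside the active set. By (1), the objective starts at $2^{-m}$ or more, and a step lowers it by at most $K_s(\rho,\tau)$. Reaching zero therefore forces a collision.

Each block holds $\kappa=2^m$ of the $3^m$ coordinates. Hence $\lceil(3^m/\kappa)\ln(3^m/\delta)\rceil$ draws activate all coordinates with probability at least $1-\delta$. This event does not involve $\rho$ or $\tau$, so the descent ends for all pairs of states together. It is the only property of the list that we need.

**Definition 3.** A list $C$ is a *cover* if $\bigcup_{s\in C}N(s)=\{X,Y,Z\}^m$.

**Lemma 3.** If $C$ is a cover, then for any $m$-qubit states $\rho,\tau$ there is a bin $b\in B_C$ with $b^*\rho b\ge16^{-m}$ and $b^*\tau b\ge16^{-m}$.

*Proof.* By (1), $\sum_{s\in C}K_s(\rho,\tau)\ge2^{-m}$. This is a sum over at most $6^m$ bins, so some bin has $(b^*\rho b)(b^*\tau b)\ge12^{-m}$. Both factors are at most one. ∎

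In the language of phase retrieval, the bins of a cover have the complement property [17].

Random covers have length $O(m(3/2)^m)$. The factor $m$ was removed by Kuang and Wang [14] and by Barnes and Jaffe [15], who studied this covering problem as a question in combinatorics. The next bound is theirs. We include a short derivation from Lemma 2.

**Lemma 4.** For every $m$ there is a cover $C_m$ with $|C_m|\le2(3/2)^m-1$. It can be constructed deterministically in time $2^{O(m)}$.

*Proof.* Let $\Gamma$ be the adjacency matrix of a graph on $[m]$, and let $\gamma(x)$ count the edges inside the support of $x\in\mathbb F_2^m$. Take $\rho=\tau=uu^*$ with $u=2^{-m/2}\sum_x(-1)^{\gamma(x)}|x\rangle$.

For a string $z$, let $\alpha\in\mathbb F_2^m$ mark its letters $Z$, and let $\beta$ mark its letters $X$. Then
$$
\phi_z=2^{-m/2}\sum_x(-1)^{\beta\cdot x}|x\rangle|x+\alpha\rangle .
$$
Since $\gamma(x)+\gamma(x+\alpha)\equiv\gamma(\alpha)+x\cdot\Gamma\alpha\pmod 2$, we have $q_z=0$ unless $\beta=\Gamma\alpha$.

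Let $C$ be the set of strings with $\beta=\Gamma\alpha$. Every $s$ has $K_s(\rho,\rho)>0$, so by (1) some $z\in C$ lies in $N(s)$. Equivalently, $s\in N(z)$. Thus $C$ is a cover.

The supports of $\alpha$ and $\beta$ must be disjoint. So $|C|$ is the number of vertex sets that induce a subgraph with all degrees even. In a uniformly random graph, a set of $j\ge1$ vertices has this property with probability $2^{1-j}$. Hence
$$
\mathbb E|C|=1+\sum_{j\ge1}\binom mj2^{1-j}=2(3/2)^m-1 .
$$
The degree conditions are linear equations over $\mathbb F_2$ in the edges. Their conditional probabilities are therefore computable by elimination, and the edges can be fixed one at a time without increasing the expectation. ∎

**Theorem 1.** For every $n\ge1$,
$$
R_1(n)\le8(3/2)^n-2n-7 .
$$

*Proof.* A matrix of rank one is a nonzero multiple of $uv^*$ with $u,v$ unit vectors. Lemma 3, applied to $uu^*$ and $vv^*$, gives a bin of $C_m$ with $(b^*u)(v^*b)\ne0$. So $C_m$ is $1$-detecting. By Lemmas 1 and 4,
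$$
R_1(n)\le1+2\sum_{m<n}\big(2(3/2)^m-1\big)=8(3/2)^n-2n-7. \qquad ∎
$$

Note that the theorem has no exceptional states and no failure probability.

## 4. Short Lists for All Low-Rank States

For rank two and above, $b^*\Delta b$ is a sum of products, and these can cancel even on a bin where none of them vanishes. In this section, we show that such cancellation can hide $\Delta$ on only a few disjoint groups of qubits at a time. We then build a list that tries all the ways of avoiding those groups.

### 4.1 Rank Halving

Suppose that $\Delta=PQ^*\ne0$, where $P,Q$ have $r$ independent columns each, and that $\Delta_{b,b}=0$ for all bins of a cover on some group of qubits. Lemma 3 provides a bin with $P_b\neq0$ and $Q_b\ne0$. Since $P_bQ_b^*=0$, their ranks add up to at most $r$. The smaller one yields a nonzero slice of rank at most $r/2$. We prove this in a quantitative form.

**Lemma 5.** Let $k,t\ge1$ and $0\le\eta\le1$, and let $C$ be a cover on a group of at most $k$ qubits. Suppose that
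$$
\|\Delta\|=1,\qquad \sigma_{t+1}(\Delta)\le\eta,\qquad \|\Delta_{b,b}\|\le\eta\ \text{ for all } b\in B_C .
$$
Then some slice $\Delta'$ of $\Delta$ on this group satisfies
$$
\|\Delta'\|\ge8^{-k},\qquad \sigma_{\lfloor t/2\rfloor+1}(\Delta')\le3\sqrt\eta .
$$

*Proof.* By the singular value decomposition, $\Delta=PQ^*+H$, where $\|H\|\le\eta$ and $P,Q$ have $t$ columns and norm at most one. We pad with zero columns if necessary.

Choose unit vectors $u,v$ with $\Delta v=u$ and $\Delta^*u=v$. Lemma 3, applied to their reduced states on the group, gives a bin $b\in B_C$ with
$$
\|u_b\|\ge4^{-k},\qquad \|v_b\|\ge4^{-k}.
$$

Let $j=\lfloor t/2\rfloor+1$. We claim that
$$
\sigma_j(P_b)\,\sigma_j(Q_b)\le\|P_bQ_b^*\|\le2\eta. \tag{2}
$$
The second inequality holds because $P_bQ_b^*=\Delta_{b,b}-H_{b,b}$. For the first, we may assume that both singular values are positive. Consider the span of the top $j$ right singular vectors of $P_b$, and the same span for $Q_b$. Since $2j>t$, they share a unit vector $y\in\mathbb C^t$. Then $y=Q_b^*x$ for some $x$ with $\|x\|\le1/\sigma_j(Q_b)$, and $\|P_by\|\ge\sigma_j(P_b)$. This proves (2).

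One of the two singular values in (2) is thus at most $\sqrt{2\eta}$. The lemma is unchanged if $\Delta$ is replaced by $\Delta^*$, so assume $\sigma_j(P_b)\le\sqrt{2\eta}$.

The matrix $(b^*\otimes\mathbf 1)\Delta$ maps $v$ to $u_b$, so its norm is at least $4^{-k}$. It consists of at most $2^k$ submatrices $\Delta_{b,w}$, with $w$ ranging over the computational basis of the group. One of them has norm at least $8^{-k}$, and we take it as $\Delta'$. Finally, $\Delta'=P_bQ_w^*+H_{b,w}$ gives $\sigma_j(\Delta')\le\sqrt{2\eta}+\eta\le3\sqrt\eta$. ∎

The slice $\Delta_{b,w}$ need not be observable from our settings. It serves only to bound the number of groups on which a cover can fail.

**Lemma 6.** Let $\Delta$ have rank at most $r$, and let $\ell=\lfloor\log_2r\rfloor$ and $k\ge1$. Let $I_0,\dots,I_\ell$ be disjoint groups of at most $k$ qubits, each with a cover. Then some bin $b$ of one of these covers satisfies
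$$
\|\Delta_{b,b}\|\ge2^{-20rk}\|\Delta\| .
$$

*Proof.* Assume $\|\Delta\|=1$, and let $\eta_0\le1$ be the largest value of $\|\Delta_{b,b}\|$ over all these bins. Put
$$
\Lambda=3\cdot8^k\le2^{5k},\qquad \eta_{i+1}=\min\{1,\Lambda\sqrt{\eta_i}\},\qquad t_i=\lfloor r/2^i\rfloor .
$$
For $i=0,\dots,\ell+1$, we construct a matrix $\Delta^{(i)}$ of norm one on the qubits outside $I_0,\dots,I_{i-1}$ such that

- $\sigma_{t_i+1}(\Delta^{(i)})\le\eta_i$, and
- $\|\Delta^{(i)}_{b,b}\|\le\eta_i$ for every bin $b$ of the covers on $I_i,\dots,I_\ell$.

Start with $\Delta^{(0)}=\Delta$. For $i\le\ell$ we have $t_i\ge1$, so Lemma 5 applies to $\Delta^{(i)}$ on $I_i$. Let $\Delta^{(i+1)}$ be the resulting slice, scaled to norm one. The scaling factor is at most $8^k$, so $\sigma_{t_{i+1}+1}(\Delta^{(i+1)})\le\Lambda\sqrt{\eta_i}$.

Slices on disjoint groups commute. Hence every bin of a remaining cover has $\|\Delta^{(i+1)}_{b,b}\|\le8^k\eta_i\le\Lambda\sqrt{\eta_i}$. Both quantities are also at most one, which completes the step.

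Induction gives $\eta_i\le\Lambda^2\eta_0^{1/2^i}$. Since $t_{\ell+1}=0$,
$$
1=\sigma_1(\Delta^{(\ell+1)})\le\Lambda^2\eta_0^{1/2^{\ell+1}} .
$$
Therefore $\eta_0\ge\Lambda^{-2^{\ell+2}}\ge2^{-20rk}$. ∎

### 4.2 Covers on Shrinking Groups of Qubits

By Lemma 6, whenever more than $\ell$ groups remain, one of them can be measured with a cover while leaving a nonzero matrix on the other qubits. We do not know which one, so the list includes every possibility. Halving the groups in each round keeps the number of possibilities small. Empty groups are allowed below.

> **Algorithm 2: Detecting list for rank $r\ge2$ on $m\le n$ qubits**
>
> Let $\ell=\lfloor\log_2r\rfloor$ and $h=\lceil\log_2(n/\ell)\rceil$. Fix a partition of the qubits into $\ell$ *live* groups of size at most $2^h$. A *schedule* is any sequence of choices in the following loop.
>
> For $j=1,\dots,h$:
>
> 1. Split each live group, by a fixed rule, into two live groups of size at most $2^{h-j}$.
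> 2. Choose $\ell$ of the $2\ell$ live groups and *retire* them.
>
> For each schedule, output all settings whose restriction to every retired group $I$ lies in $C_{|I|}$. The letters on the remaining live qubits are arbitrary.

**Theorem 2.** Let $2\le r\le d$ and $\ell=\lfloor\log_2r\rfloor$. The list $D_m$ produced by Algorithm 2 satisfies
$$
|D_m|\le r\,(2n/\ell)^{3\ell-1}(3/2)^m , \tag{3}
$$
and every complex matrix $\Delta$ of rank at most $r$ on $m$ qubits satisfies
$$
\max_{b\in B_{D_m}}|b^*\Delta b|\ge d^{-41r}\|\Delta\| . \tag{4}
$$
Consequently,
$$
R_r(n)\le4r\,(2n/\ell)^{3\ell-1}(3/2)^n . \tag{5}
$$

*Proof.* We first count the settings. There are $\binom{2\ell}{\ell}^h\le2^{(2\ell-1)h}$ schedules. Each partitions the qubits into $\ell h$ retired groups and $\ell$ live groups of size at most one. Every group $I$ allows at most $2(3/2)^{|I|}$ strings, by Lemma 4 if it is retired and directly if it is live. So one schedule contributes at most $2^{\ell h+\ell}(3/2)^m$ settings. Since $2^\ell\le r$ and $2^h\le2n/\ell$, we obtain (3).

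To prove (4), we choose a schedule for the given $\Delta\neq0$. In round $j$, after the split, apply Lemma 6 with $k=2^{h-j}$ to the current matrix and any $\ell+1$ live groups. It returns a group and a bin $b$ of its cover. Retire that group, and replace the current matrix by its slice at $(b,b)$, which again has rank at most $r$. This can be done $\ell$ times in the round, because at least $\ell+1$ groups are live before each application.

Let $\tilde\Delta$ be the matrix left after all rounds. We have
$$
20r\ell\sum_{j=1}^h2^{h-j}\le20r\ell\,2^h\le40rn ,
$$
so $\|\tilde\Delta\|\ge d^{-40r}\|\Delta\|$.

The matrix $\tilde\Delta$ acts on $p\le\ell$ qubits, on which all settings are allowed. Let $\mu$ be the largest value of $|b^*\tilde\Delta b|$ over their bins. Each of the $4^p$ Pauli operators $A$ is diagonal in some grid, so $|\mathrm{tr}(A\tilde\Delta)|\le2^p\mu$. The expansion $\tilde\Delta=2^{-p}\sum_A\mathrm{tr}(A\tilde\Delta)A$ then gives
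$$
\|\tilde\Delta\|\le4^p\mu\le d^{\,r}\mu .
$$
The tensor product of the maximizing bin with the bins chosen on the retired groups belongs to $B_{D_m}$. This proves (4).

In particular, each $D_m$ is $r$-detecting. Lemma 1 and $\sum_{m<n}(3/2)^m=2(3/2)^n-2$ now give (5). ∎

Note that (4) also controls noise. Suppose $2r\le d$, and measure the list $D_n$ built for rank $2r$. Any two states $\rho,\tau$ of rank at most $r$ then satisfy
$$
\|\rho-\tau\|\le d^{82r}\max_{b\in B_{D_n}}|b^*\rho b-b^*\tau b| .
$$
Take a state of rank at most $r$ that fits the observed frequencies best in the maximum norm. By Hoeffding's inequality, $d^{O(r)}\varepsilon^{-2}\log(2/\delta)$ shots per setting put it within $\varepsilon$ of the true state with probability at least $1-\delta$. We have not optimized the exponent, and the efficient reconstruction of Lemma 1 is proved only for exact data.

## 5. Lower Bounds and Comparisons

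### 5.1 Settings Required by GHZ Mixtures

The coherence of a GHZ state is invisible as soon as one qubit is measured along its axis. Mixtures of GHZ states in addition encode a sparse Fourier problem, which costs a further factor of $n$.

**Theorem 3.** We have $R_1(n)\ge2(3/2)^n$. For $2\le r<d$ and $\ell=\lfloor\log_2r\rfloor$,
$$
R_r(n)\ge2^{\ell-1}(n-\ell+1)(3/2)^n .
$$
Both bounds hold even if uniqueness is required only among states of rank at most $r$.

*Proof.* Let $S$ distinguish all states of rank at most $r$. Each setting lies in $N(z)$ for $2^n$ of the $3^n$ strings $z$. It therefore suffices to show that every $N(z)$ contains at least $2$ settings of $S$ when $r=1$, and at least $2^{\ell-1}(n-\ell+1)$ when $r\ge2$. Single-qubit Clifford unitaries permute the three bases transitively, so we may assume $z=Z^n$ and $N(z)=\{X,Y\}^n$.

For $x\in\mathbb F_2^{n-1}$, let $e_x=|0,x\rangle$ and $f_x=|1,\bar x\rangle$, where $\bar x$ is the bitwise complement. Take complex numbers $c_x$, at most $r$ of them nonzero, with $\sum_x|c_x|=1$. Then
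$$
\rho_\pm=\frac12\sum_x\Big[|c_x|\,(e_xe_x^*+f_xf_x^*)\pm(c_xe_xf_x^*+\bar c_xf_xe_x^*)\Big]
$$
are distinct states of rank at most $r$. A setting that contains a $Z$ does not distinguish them, because $e_x$ and $f_x$ differ on every qubit.

For $s\in\{X,Y\}^n$, each bin has the form $b=\bigotimes_i(|0\rangle+\zeta_i|1\rangle)/\sqrt2$, with $\zeta_i=\pm1$ for $X$ and $\zeta_i=\pm\mathrm i$ for $Y$. Let $y(s)\in\mathbb F_2^{n-1}$ mark the letters $Y$ in the last $n-1$ positions. Then
$$
b^*(\rho_+-\rho_-)b=2^{1-n}\,\mathrm{Re}\Big(\prod_i\zeta_i\sum_xc_x(-1)^{x\cdot y(s)}\Big). \tag{6}
$$

Let $r=1$. For a given setting, $\prod_i\zeta_i$ is either real for all bins or imaginary for all bins. If $S\cap N(z)$ had at most one element, then a single coefficient $c_0\in\{1,\mathrm i\}$ would make (6) vanish on it. So it has at least two.

Let $r\ge2$, and put $\mathcal Y=\{y(s):s\in S\cap N(z)\}$. The indicator of an affine subspace of codimension $\ell$ in $\mathbb F_2^{n-1}$ is a combination of $2^\ell\le r$ characters. If $\mathcal Y$ missed such a subspace, its Fourier coefficients would make (6) vanish on $S\cap N(z)$. So $\mathcal Y$ meets every such subspace.

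Fixing the first $\ell-1$ coordinates divides $\mathbb F_2^{n-1}$ into $2^{\ell-1}$ affine spaces of dimension $n-\ell\ge1$. Suppose one of them held at most $n-\ell$ points of $\mathcal Y$. These points would lie in a hyperplane of that space, and $\mathcal Y$ would miss the parallel hyperplane, which has codimension $\ell$ in $\mathbb F_2^{n-1}$. Hence $|\mathcal Y|\ge2^{\ell-1}(n-\ell+1)$. ∎

### 5.2 Comparisons of the Bounds

Table 1 collects the bounds for lists that work for all states of the given rank.

**Table 1: Length of the shortest $r$-complete list.**

| Rank | From expectation values [4] | Theorems 1 and 2 | Theorem 3 |
|---|---|---|---|
| $1$ | $2^n\mathrm{poly}(n)$ | $8(3/2)^n$ | $2(3/2)^n$ |
| $2$ or $3$ | $2^n\mathrm{poly}(n)$ | $O(n^2(3/2)^n)$ | $n(3/2)^n$ |
| fixed $r\ge2$ | $2^n\mathrm{poly}(n)$ | $n^{O(\log r)}(3/2)^n$ | $\Omega(rn(3/2)^n)$ |
| $2^{o(n)}$ | $2^{n+o(n)}$ | $(3/2)^{n+o(n)}$ | $(3/2)^{n}$ |

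The last row holds because $\ell\log(2n/\ell)=o(n)$ when $\ell=o(n)$. Conversely, Theorem 3 gives $R_r(n)=\Omega(r(3/2)^n)$. Thus $R_r(n)=(3/2)^{n+o(n)}$ if and only if $\log r=o(n)$.

The constants for pure states are small. The covers $C_0,\dots,C_6$ have at most $1,2,3,5,9,14,21$ settings, so $111$ of the $2187$ settings determine every pure state of seven qubits. For twenty qubits, the shortest list has between $6651$ and $26555$ settings, while $d$ exceeds one million.

## 6. Conclusions

We have studied how many Pauli settings are needed to determine all low-rank states when every histogram is kept. Viewing a setting as a block of coordinates, which resembles Wu et al.'s view of Random Binning, reduces the pure-state problem to a covering problem and gives the answer $\Theta((3/2)^n)$. Rank halving extends this to $(3/2)^n n^{\Theta(1)}$ for every fixed rank $r\ge2$.

The exact power of $n$ remains open for $r\ge2$, as does the exponential rate when $r$ is a fixed power of $d$. For large ranks, the bound of [4] can be smaller than (5). It is also open whether lists of our length allow efficient reconstruction from a near-optimal number of shots.
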